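# A short proof of the exactness of the ILP for the Degree-Constrained Minimum Spanning Hierarchy Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a connected graph with $n\ge3$ vertices and positive edge costs, and let $B\ge2$ be an integer. The Degree-Constrained Minimum Spanning Hierarchy (DCMSH) problem asks for a cheapest tree of maximum degree at most $B$ that maps homomorphically onto the vertices of $G$. Merabet, Molnár and Durand solved it with an Integer Linear Program (ILP). We give a short, self-contained proof that this program, with one misprint corrected, is exact. Two copies of each arc suffice when $B=2$, and $\lceil (n-2)/(B-2)\rceil$ copies suffice when $B\ge3$. The proof rests on one operation, the deletion of an arc. Repeating it reconstructs the hierarchy in linear time, and applying it once bounds the size of an optimal hierarchy. Two auxiliary bounds of the original paper are false as stated, and we prove corrected versions.

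*Keywords:* Spanning Hierarchy, Degree Constraint, Integer Linear Programming, $k$-Trail, Detachment, DCMSH.

## 1. Introduction

In an optical network, a switch can split a signal into only a few copies, but the signal may come back to the same switch. A broadcast route is then a tree of bounded degree in which several nodes may stand for one switch. Such a structure is called a *hierarchy* [2], and finding a cheapest one that reaches every switch is the DCMSH problem.

The main result of Merabet, Molnár and Durand [1] is that a flow-based ILP solves this problem exactly. The program records only how often each arc is used. Its exactness therefore requires two facts: the selected arcs can be assembled into a tree of maximum degree at most $B$, and an optimal tree is small enough to satisfy the program.

We obtain the first fact by the argument that finds a leaf in a tree. The selected arcs call for one more node than there are arcs, so some vertex has more occurrences than outgoing arcs. We delete an arc entering that vertex, assemble the rest by induction, and put the arc back as a leaf. For the second fact, when $B\ge3$, we observe that the same deletion must violate a degree constraint in an optimal solution, and we sum the resulting inequalities. When $B=2$, we reverse a piece of a walk.

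Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 proves the two facts, and Section 5 deduces the exactness of the ILP (Theorem 5.1). Section 6, which that theorem does not need, examines the auxiliary bounds of [1]. Section 7 concludes.

## 2. Previous works

In [1], the bounds for $B\ge3$ come from an induction on trees that counts leaves and from two arguments that move subtrees (Propositions 4.1–4.3 there). The bound for $B=2$ is proved in four cases. The hierarchy is then rebuilt by distributing the outgoing arcs of each vertex arbitrarily among its occurrences. This last step needs an additional argument, since an arbitrary distribution may be disconnected (see Section 5.3). Molnár [3] later extended the ILP approach to non-uniform degree bounds.

Splitting vertices while preserving connectivity is the subject of Nash-Williams' detachment theorem [4]. Iwata and Jordán [5] construct detachments from rooted orientations with constrained in-degrees. Singh and Zenklusen [6] study the images of trees of bounded degree, called $k$-trails, by matroid methods. Criteria that combine a counting condition with reachability are also known for Petri nets and derivation trees [7, 8]. Our Theorem 4.2 is a criterion of this familiar kind, and the contribution lies in its proof and its use.

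The shortest alternative that we know for the reconstruction uses the balancing lemma of Singh and Zenklusen [6, Lemma 2.1]. One takes a spanning arborescence and turns the other arcs into pendant edges. One then repairs the degrees by moving subtrees between occurrences of the same vertex. Each move is chosen to preserve a tree, and the process stops because the sum of the squared degrees decreases. Our proof needs no intermediate infeasible tree, no exchange and no potential function: an edge, once placed, is never moved.

We borrow three classical ideas. Finding a leaf from a degree count goes back to Prüfer [9]. Reserving the arcs of an arborescence until last is the device of van Aardenne-Ehrenfest and de Bruijn for Euler tours [10]. The reversal used for $B=2$ is the usual 2-opt move [11]. No result from these papers is assumed below.

## 3. Problem formulation

Throughout, $G=(V,E)$ is a simple connected graph with $n\ge3$ vertices and edge costs $C(e)>0$. We fix an integer $B\ge2$ and a *source* $s\in V$. For $B\ge3$ we put
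$$q=\frac{n-2}{B-2}.$$

### 3.1. Hierarchies

**Definition 3.1.** A *hierarchy* is a finite tree $Q$ with a map $h:V(Q)\to V$ that sends adjacent nodes to adjacent vertices. The nodes in $h^{-1}(v)$ are the *occurrences* of $v$. The hierarchy is *spanning* if $h$ is onto, and it is a *$B$-hierarchy* if $Q$ has maximum degree at most $B$. Its cost is the sum of $C(h(a)h(b))$ over the edges $ab$ of $Q$.

The DCMSH problem asks for a spanning $B$-hierarchy of minimum cost, which we call *optimal*. One exists, because a walk through all the vertices is feasible and the costs are positive. A leaf of an optimal hierarchy is the only occurrence of its vertex, since otherwise it could be removed.

For completeness we recall why the problem is NP-hard for every $B\ge2$ [1, Theorem 3.3]. With unit costs, a spanning hierarchy costs $n-1$ exactly when it is a spanning tree. A graph has a Hamiltonian path exactly when, after $B-2$ pendant vertices are attached to each vertex, it has a spanning tree of maximum degree at most $B$.

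### 3.2. Images

An *arc* is an edge of $G$ with one of its two orientations, and it has the cost of that edge. For a finite multiset $D$ of arcs, let $d^-(v)$ and $d^+(v)$ count the arcs entering and leaving $v$. Put
$$d(v)=d^-(v)+d^+(v),\qquad k(v)=\begin{cases}d^-(v)+1&\text{if } v=s,\\ d^-(v)&\text{otherwise.}\end{cases}$$

**Definition 3.2.** The multiset $D$ is

- *rooted* if the tail of every arc is reachable from $s$ in $D$;
- *spanning* if every vertex is reachable from $s$ in $D$;
- *bounded* if $d(v)\le B\,k(v)$ for every $v\in V$.

Root a hierarchy at an occurrence of $s$ and direct its edges away from the root. Applying $h$ gives a multiset of arcs of the same cost, called its *image*. In the image, $k(v)$ is the number of occurrences of $v$, and $d(v)$ is the sum of their degrees. Hence the image of a $B$-hierarchy is rooted and bounded. It is spanning exactly when the hierarchy is.

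## 4. Properties of degree bounded hierarchies

We first identify an arc that can be deleted.

**Lemma 4.1.** *If $D$ is rooted and $k(v)\ge2$, some arc entering $v$ can be deleted without changing the set of vertices reachable from $s$.*

*Proof.* Fix a simple path from $s$ to $v$, empty if $v=s$. It misses $k(v)-1\ge1$ of the arcs entering $v$. Delete one of these. The path still reaches $v$, so nothing becomes unreachable. $\square$

**Theorem 4.2.** *Every rooted and bounded multiset $D$ of arcs is the image of a $B$-hierarchy.*

*Proof.* We use induction on $|D|$. If $D$ is empty, take a single occurrence of $s$. Otherwise, since
$$\sum_v k(v)=|D|+1>\sum_v d^+(v),$$
some vertex $v$ satisfies $d^+(v)<k(v)$.

Delete an arc $(u,v)$ so that the remainder $D'$ is rooted. If $k(v)\ge2$, use Lemma 4.1. If $k(v)=1$, no arc leaves $v$, so $v\ne s$ and we delete the only arc entering $v$.

In $D'$, the value of $k$ at $v$ is $k(v)-1$, and both the in-degree and the out-degree of $v$ are at most this number. At the other vertices, $k$ is unchanged and $d$ has not increased. As $B\ge2$, the multiset $D'$ is bounded.

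By induction, $D'$ is the image of a $B$-hierarchy. Its $k(u)$ occurrences of $u$ have total degree $d(u)-1<B\,k(u)$, so one of them has degree less than $B$. Attach to it a new leaf, mapped to $v$. $\square$

In the rest of this section, $D$ is the image of an optimal hierarchy with $N$ nodes, rooted at any occurrence of $s$.

**Lemma 4.3.** *Every vertex $v$ satisfies*
$$d(v)\ge B\,(k(v)-1)+1, \tag{$*$}$$
*and the inequality is strict when $d(v)\ge2$.*

*Proof.* This is clear if $k(v)=1$. If $k(v)\ge2$, delete the arc given by Lemma 4.1. The remainder is spanning and cheaper, so by Theorem 4.2 it is not bounded. The condition can fail only at $v$. Thus $d(v)-1>B\,(k(v)-1)$. $\square$

**Theorem 4.4.** *If $B\ge3$, then $N<n+q$, and $k(v)\le\lceil q\rceil$ for every vertex $v$.*

*Proof.* Let $\ell$ be the number of vertices with $d(v)\ge2$. Summing Lemma 4.3 gives $2(N-1)\ge B(N-n)+n+\ell$, that is,
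$$(B-2)(N-n)\le n-2-\ell. \tag{$**$}$$
A tree with at least three nodes has a node of degree at least two, so $\ell\ge1$. Therefore $k(v)-1\le N-n<q$. $\square$

**Theorem 4.5.** *If $B=2$, an optimal hierarchy uses each edge at most twice.*

*Proof.* The hierarchy is a walk. Among three traversals of an edge, two have the same direction, so the walk has the form $W_1\,(a,b)\,W_2\,(a,b)\,W_3$. Let $\overline{W_2}$ be $W_2$ reversed. Then $W_1\overline{W_2}W_3$ is a cheaper walk through the same vertices. $\square$

## 5. Exact solution of the DCMSH problem

### 5.1. Formulation of the ILP

Each arc $a$ has $\beta$ copies. Copy $i$ has a binary variable $x^i_a$ and a flow variable $f^i_a$. Write $x^-(v)$ and $x^+(v)$ for the sums of the $x$-variables over all copies entering and leaving $v$, and define $f^-(v)$ and $f^+(v)$ in the same way. With its original numbering, the program of [1] is:

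$$
\begin{array}{llr}
\text{minimize }\ \sum_{a,i}C(a)\,x^i_a & & (1)\\[3pt]
x^+(s)\le B+(B-1)\,x^-(s) & & (2)\\
x^+(v)\le (B-1)\,x^-(v) & v\ne s & (3)\\
(B-1)\,x^-(v)-x^+(v)\le B-1 & v\in V & (4)\\
\sum_{a\text{ entering }v}x^1_a\ge1 & v\ne s & (5)\\
f^+(s)=f^-(s)+n-1 & & (6)\\
f^-(v)=f^+(v)+1 & v\ne s & (7)\\
f^i_a\ge x^i_a & \text{all } a,\ i & (8)\\
f^i_a\le (n-1)\,x^i_a & \text{all } a,\ i & (9)\\
x^{i-1}_a\ge x^i_a & \text{all } a,\ i\ge2 & (10)\\
\sum_a x^1_a\ge n-1 & & (11)\\
\sum_{a,i}x^i_a<n+q & \text{if } B\ge3 & (12)
\end{array}
$$

In [1], the two sides of (8) are printed with opposite arcs. We follow the explanation given there, which requires a selected arc to carry flow. We also make explicit the ranges in which (10) and (12) are defined.

### 5.2. Exactness

**Theorem 5.1.** *Let $G$ be connected, with $n\ge3$ vertices and positive costs, and let $s$ be any vertex. Suppose that $B=2$ and $\beta\ge2$, or that $B\ge3$ and $\beta\ge\lceil q\rceil$.*

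1. *The arcs selected by any feasible solution of the ILP form the image of a spanning $B$-hierarchy.*
2. *The image of any optimal hierarchy, rooted at any occurrence of $s$, is selected by a feasible solution.*

*Consequently the two problems have the same optimal value, and every optimal solution of the ILP yields an optimal hierarchy.*

The parameter list in [1] takes $\beta=2$ for $B=2$, and otherwise takes $\beta$ from the bound $q+n-1$. Both choices are covered.

*Proof.* 1. Let $D$ be the multiset of selected arcs. Constraints (2) and (3) say exactly that $D$ is bounded. Let $U$ be the set of vertices not reachable from $s$ in $D$. By (8) and (9), flows are nonnegative and no flow enters $U$. But the sum of (7) over $U$ says that the net flow into $U$ is $|U|$. Thus $U$ is empty, $D$ is spanning, and Theorem 4.2 applies.

2. Let $D$ be the image. An arc entering $v$ appears in $D$ at most $k(v)$ times, so by Theorems 4.4 and 4.5 no arc appears more than $\beta$ times. Assign the edges of the tree to distinct copies, using the copies of each arc in increasing order, and select these copies.

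This gives (10), and then (5) and (11), because an arc of $D$ enters every $v\ne s$. Constraints (2) and (3) hold because $D$ is bounded. Constraint (4) follows from $(*)$ and $k(v)\ge d^-(v)$. Constraint (12) follows from Theorem 4.4.

For each $v\ne s$, choose one occurrence of $v$ and send it one unit of flow from the root along the tree. This gives (6), (7) and (9). Below every edge lies a leaf other than the root. That leaf is the only occurrence of its vertex, so it was chosen, and (8) holds.

Finally, a hierarchy and its image have the same cost, which gives the last assertion. $\square$

### 5.3. The construction of an optimal hierarchy

The distribution of arcs among occurrences does matter. Take $B=2$ and the arcs $(s,v),(v,a),(a,v),(v,b)$, which form an optimal solution on a star with three leaves. If $(v,b)$ is given to the occurrence of $v$ entered from $s$, the result is a path and a separate cycle. The order of deletion in Theorem 4.2 avoids this.

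**Proposition 5.2.** *From the multiset $D$ selected by an optimal solution of the ILP, one can construct an optimal hierarchy in time $O(n+|D|)$. In it, for every vertex $v$, all occurrences of $v$ but at most one have degree $B$.*

*Proof.* Compute one spanning arborescence of $D$ rooted at $s$, and use its paths in Lemma 4.1. Delete the arcs as in Theorem 4.2, keeping a list of the vertices with $d^+(v)<k(v)$. Then restore the arcs in reverse order, attaching each new leaf to the oldest occurrence of its tail that has degree less than $B$. With one queue of occurrences per vertex, each deletion and each insertion takes constant time.

The result is optimal by Theorem 5.1. If $k(v)\ge2$, the youngest occurrence of $v$ is neither the root nor a leaf. When it received a child, all older occurrences of $v$ already had degree $B$. $\square$

The second assertion recovers the normal form of [1, Proposition 4.3].

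## 6. The auxiliary bounds

Let $B\ge3$. Theorems 4.4 and 4.5 of [1] state that every optimal hierarchy satisfies $k(v)\le q$ and $N<n+q-1$. Neither is true in general. On the star $K_{1,6}$ with $B=5$, the centre must occur twice and $N\ge8$, whereas $q=5/3$. The following bounds replace them.

**Proposition 6.1.** *For $B\ge3$, every optimal hierarchy satisfies:*

1. $k(v)\le\max\left\{q,\ \left\lceil\frac{n-2}{B-1}\right\rceil\right\}$ *for every vertex $v$;*
2. $N\le n+\frac{n-4}{B-2}$, *provided that $n\ge4$.*

*Proof.* 1. Put $k=k(v)$ and assume $k\ge2$. If another vertex is also repeated, then $k\le N-n<q$. Otherwise $N=n+k-1$. No edge of the tree joins two occurrences of $v$, so Lemma 4.3 gives
$$B(k-1)+2\le d(v)\le N-1=n+k-2.$$
Hence $k-1<(n-2)/(B-1)$.

2. Assume $N>n$, and let $v$ be repeated. On the path between two occurrences of $v$, the second node has degree at least two and represents another vertex. Since also $d(v)\ge2$, we have $\ell\ge2$ in $(**)$. $\square$

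Part 1 proves the bound $k(v)\le q$ for every pair $(n,B)$ for which it is true on all instances. Indeed, if the centre of $K_{1,n-1}$ occurs $k$ times, then $Bk\ge N-1\ge k+n-2$, so $k\ge\lceil (n-2)/(B-1)\rceil$. The bound is therefore valid exactly when $\lceil (n-2)/(B-1)\rceil\le q$. This includes all $n\ge(B-2)^2+2$.

Part 2 proves the bound $N<n+q-1$ for $B=3$ and $n\ge4$. For every $B\ge4$, that bound fails on $K_{1,B+1}$, where $N\ge n+1$ and part 2 holds with equality.

## 7. Conclusion and future works

The ILP of [1] is exact because a rooted, bounded multiset of arcs can be dismantled one leaf at a time. The same deletion bounds the size of optimal hierarchies for $B\ge3$ and reduces the number of copies required per arc to $\lceil (n-2)/(B-2)\rceil$. The proof of Theorem 4.2 uses only $B\ge2$ at each vertex, so it also applies to non-uniform bounds $B(v)\ge2$. We have not determined the largest order of an optimal hierarchy for every pair $(n,B)$, nor measured the effect of the smaller $\beta$ on solution times.

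## References

[1] M. Merabet, M. Molnár, S. Durand, ILP formulation of the degree-constrained minimum spanning hierarchy problem, *Journal of Combinatorial Optimization* 36 (3) (2018) 789–811.

[2] M. Molnár, Hierarchies for constrained partial spanning problems in graphs, Technical report PI-1900 (2008).

[3] M. Molnár, Degree constrained minimum spanning hierarchies in graphs under non uniform capacity constraints. Exact solutions, Research report lirmm-03759534, LIRMM (2022).

[4] C. St. J. A. Nash-Williams, Connected detachments of graphs and generalized Euler trails, *Journal of the London Mathematical Society* (2) 31 (1985) 17–29.

[5] S. Iwata, T. Jordán, Orientations and detachments of graphs with prescribed degrees and connectivity, *Discrete Optimization* 12 (2014) 121–128.

[6] M. Singh, R. Zenklusen, $k$-Trails: recognition, complexity, and approximations, in: *IPCO 2016*, Springer, pp. 114–125. Lemma numbering follows arXiv:1512.01781.

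[7] J. Esparza, Petri nets, commutative context-free grammars, and basic parallel processes, *Fundamenta Informaticae* 31 (1) (1997) 13–25.

[8] K. N. Verma, H. Seidl, T. Schwentick, On the complexity of equational Horn clauses, in: *CADE-20*, Springer, 2005, pp. 337–352.

[9] H. Prüfer, Neuer Beweis eines Satzes über Permutationen, *Archiv der Mathematik und Physik* 27 (1918).

[10] T. van Aardenne-Ehrenfest, N. G. de Bruijn, Circuits and trees in oriented linear graphs, *Simon Stevin* 28 (1951) 203–217.

[11] G. A. Croes, A method for solving traveling-salesman problems, *Operations Research* 6 (1958) 791–812.
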